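# Learning Lifted STRIPS Models When Most Actions Are Missing: A Simple Test with an Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted STRIPS domains, predicates included, can be learned from action traces that contain no states. The known guarantees, however, need perfect traces: one missing action can eliminate a true predicate. We show that well-formed domains remain learnable when each action is recorded only with probability $\rho$, for any $\rho>0$. The traces can come from any policy, can consist of a single run, and carry no marks where actions were lost. The method scores a candidate predicate on blocks of two, three, and four observed actions. The expected score is a *sum of squares* that vanishes exactly when the predicate is consistent with the complete, unseen traces. From traces with $n$ actions, we obtain a STRIPS domain that is sound on all instances and wrongly rejects only $O(\rho^{-7/2}\sqrt n)$ of the $n$ steps. This dependence on $n$ and $\rho$ is optimal. We also handle unknown loss rates and spurious or misreported actions, and give a learner that replaces the exponential enumeration of predicates by a polynomial-time computation. Finally, four random actions per trace are enough for learning, while three are not.

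## Introduction

The SIFT algorithm of Gösgens, Jansen, and Geffner (2025) learns a lifted STRIPS domain from action sequences alone. It enumerates the possible predicates and discards those that the traces contradict. Its one assumption about the domain is that it is *well-formed*: every effect changes the atom it refers to.

SIFT also assumes that the observer misses nothing. If a package is picked up, dropped, and picked up again, and the drop goes unrecorded, the predicate for holding the package is discarded. When a constant fraction of the actions is lost, longer traces only make this more likely. Robustness to noise is left open in that work.

We solve this problem for every loss rate below one, without reconstructing the missing actions. The key fact is that, in a well-formed domain, consistency with a trace is expressed by a sum of squares whose expansion involves at most four actions at a time. Such a sum can be estimated without bias from a damaged trace. This yields the following results.

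1. A simple test learns a sound STRIPS domain from one lossy copy of an arbitrary set of traces. For a fixed action signature, $O(\rho^{-7}\varepsilon^{-2})$ actions bring the fraction of wrongly rejected steps below $\varepsilon$, and no learner has a better rate (Theorems 12 and 13). The value of $\rho$ need not be known (Theorem 14).
2. A sound lifted model with numeric preconditions can be learned from the same input in *polynomial time*. SIFT takes time exponential in the number of action patterns even on perfect traces (Theorem 15).
3. Learning remains possible under any known noise process that acts independently on each action and has an invertible mean. This covers deletions, insertions, and substitutions (Theorem 17).
4. Four random actions per trace suffice and three do not. Without well-formedness, no polynomial amount of lossy data suffices (Theorems 18 and 19).

We start with an example, related work, and background. We then present the test, the learned domain, and the extensions. All proofs are in the appendix.

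## Preview

Write $a$ for $pick(o,\_)$ and $b$ for $drop(o,\_)$, and consider a candidate atom $f(o)$ that is added by $a$ and deleted by $b$. It is consistent with a trace if $a$ and $b$ alternate. Suppose that each action is lost with probability $1/2$.

- If the true sequences are long and of the form $abab\ldots$, the candidate is correct. Yet $1/3$ of the adjacent observed pairs are $aa$ or $bb$.
- If the true sequences are all $abba$, the candidate is wrong. Yet only $5/17$ of the adjacent observed pairs are $aa$ or $bb$.

The wrong candidate looks better than the correct one, so tolerating a fixed rate of contradictions does not work.

Longer blocks supply the missing information. Suppose the true sequence is $aba$ and each action is kept with probability $\rho$. The contradiction $aa$ is seen with probability $\rho^2(1-\rho)$, and the intact block $aba$ with probability $\rho^3$. Intact blocks thus reveal how many contradictions the noise should cause. We will see that blocks of length at most four give an exact correction, for true sequences of any length.

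## Related Work

**Learning from actions only.** LOCM (Cresswell, McCluskey, and West 2013) learns domains from action traces heuristically, and Gregory, Lindsay, and Porteous (2017) extend this heuristic approach to missing and noisy information. Bonet and Geffner (2020) learn from state graphs using SAT. We take action patterns, features, and well-formedness from SIFT, whose authors suggest handling noise by pruning a feature only after several traces contradict it. Their later work allows action *arguments* to be omitted, but every action must still be observed (Jansen, Gösgens, and Geffner 2025; Gösgens, Jansen, and Geffner 2026). We know of no earlier guarantee for learning the predicates when actions are missing.

**Noise with given predicates.** Mourão et al. (2012) and Zhuo and Kambhampati (2013), among others, learn from noisy data. They are given the predicates and some information about states.

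**Deletion channels.** Trace reconstruction recovers a string from many lossy copies. Recent preprints give a quasipolynomial upper bound (Burudgunte, Valiant, and Wang 2026) and a superpolynomial lower bound (OpenAI 2026) on the number of copies. We have one copy and recover only the rules that it obeys. Estimating subsequence counts from lossy copies is standard in that area (Ban et al. 2019; Krishnamurthy et al. 2019). Our last lower bound uses a generating-function argument familiar from population recovery (Polyanskiy, Suresh, and Wu 2017).

**Other tools.** Expressing a state variable as a linear function of action counts is the basis of the theory of regions for Petri nets (Badouel, Bernardinello, and Darondeau 2015). Our polynomial-time learner accepts the vectors in an ellipsoid defined by the data, as in online linear regression (Strehl and Littman 2007). The encoding of subsequence counts by non-commuting polynomials is the Magnus transform (Lothaire 1983).

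## Background

We use STRIPS with negation. A domain $D$ has predicates and action schemas $a(x)$, whose preconditions and effects are literals over distinct variables from $x$. No schema has contradictory preconditions. Ground actions have pairwise distinct arguments; an action with repeated objects is regarded as an instance of a separate schema with fewer arguments. A *trace* of $D$ is a sequence of ground actions, over any objects, that is applicable from some state.

**Assumption 1.** *The hidden domain is well-formed: the complement of each effect of a schema is one of its preconditions.*

An *action pattern* $a[t]$ of arity $k\ge 0$ consists of a schema name and a tuple $t$ of $k$ distinct argument positions. A ground action $a(o)$ *matches* $a[t]$ on the object tuple $u$ if $u$ lists the objects of $o$ at the positions $t$. For example, $move(c,c')$ matches $move[2]$ on $\langle c'\rangle$. An action matches at most one pattern on each tuple.

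The *projection* of an action sequence on $u$ is the sequence of patterns that its actions match on $u$.

The learner knows only the names and arities of the schemas. We write $m$ for the number of patterns and $h\le m$ for the largest number of patterns of one schema. Each action contributes one entry to each of at most $h$ projections.

## Formulation

### The Learning Task

**Definition 1 (Models).** *A model takes an action sequence and rejects some of its steps. It accepts the sequence if it rejects none. It is sound for $D$ if every sequence it accepts is a trace of $D$. Its errors on a collection of traces of $D$ are the steps that it rejects.*

Soundness refers to sequences of any length over any number of objects. It has the usual meaning for planning. Suppose that $\tau$ has been executed, that $\tau'$ uses only ground actions from $\tau$, and that a sound model accepts $\tau\tau'$. Then $\tau'$ can be executed next, because $\tau$ fixes the values of all the atoms that $\tau'$ needs.

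**Definition 2 (Lossy observation).** *Let $T$ be a finite collection of action sequences with $n$ actions in total, and let $0<\rho\le1$. The observation $\hat T$ keeps each action independently with probability $\rho$ and removes it otherwise.*

We write $q=1-\rho$, and $\hat n$ for the number of actions kept. The learner sees $\hat T$ and is not told $n$ or the positions of the gaps. The collection $T$ is arbitrary, but is fixed before the losses are drawn.

### Signed Features

We use the features of SIFT with their signs and preconditions attached.

**Definition 3 (Features).** *A feature $f$ consists of a non-empty set $B_f$ of patterns of the same arity, and two bits $pre(\pi)$ and $post(\pi)$ for each $\pi\in B_f$.*

The feature says that an action matching $\pi$ on $u$ requires the atom $f(u)$ to have value $pre(\pi)$ and leaves it with value $post(\pi)$. There are at most $5^m$ features. Each predicate used in a well-formed domain defines a feature, and each set of features defines a well-formed domain. We call the features of $D$ *hidden*.

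For $\sigma,\pi\in B_f$, let
$$c(\sigma,\pi)=post(\sigma)-pre(\pi),\qquad \Delta(\pi)=post(\pi)-pre(\pi),$$
and let $\Delta(\pi)=0$ for $\pi\notin B_f$.

**Definition 4 (Violations).** *The $f$-sequences of $T$ are the projections of its sequences with the patterns outside $B_f$ removed. A violation of $f$ is a pair of adjacent entries $\sigma,\pi$ in an $f$-sequence with $c(\sigma,\pi)\ne0$. The number of violations is $V_f(T)$.*

**Theorem 5.** *An action sequence is a trace of a well-formed domain iff it contains no violation of a feature of that domain.*

This is essentially the criterion that SIFT applies to plain traces. We accordingly regard a well-formed domain as the model that rejects the second action of each violation.

## Feature Consistency

The task is to test whether $V_f(T)=0$ while seeing only $\hat T$. A *block* is a run of adjacent entries in an $f$-sequence of $\hat T$.

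**Definition 6 (Score).** *Summing over all blocks of length two, three, and four respectively, let*
$$S_2=\sum_{\pi_1\pi_2}c(\pi_1,\pi_2)^2,$$
$$S_3=\sum_{\pi_1\pi_2\pi_3}\big(2c(\pi_1,\pi_3)\Delta(\pi_2)+\Delta(\pi_2)^2\big),$$
$$S_4=\sum_{\pi_1\pi_2\pi_3\pi_4}2\Delta(\pi_2)\Delta(\pi_3).$$
*The score of $f$ at rate $r$ is*
$$\Phi_f(r)=r^2S_2+r(1-r)S_3+(1-r)^2S_4 .$$

The score is computed in one pass over the data. The term $S_2$ counts the observed violations, and the other two terms correct for the losses.

For an $f$-sequence $\pi_1\pi_2\ldots$ of the complete collection $T$ and positions $i<j$, define the *defect*
$$d_{ij}=\sum_{l=i}^{j-1}c(\pi_l,\pi_{l+1})=c(\pi_i,\pi_j)+\sum_{i<l<j}\Delta(\pi_l).\tag{1}$$

**Theorem 7 (Sum of squares).** *For any collection $T$ of action sequences and any feature $f$,*
$$\mathbb E\,\Phi_f(\rho)=\rho^4\sum_{f\text{-sequences of }T}\ \sum_{i<j}q^{\,j-i-1}d_{ij}^2,$$
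*where $0^0=1$. In particular, $\mathbb E\,\Phi_f(\rho)\ge\rho^4V_f(T)$, and the expectation is zero if $V_f(T)=0$.*

Since all terms are non-negative, violations cannot cancel each other. This is why no assumption on the policy is needed. Moreover, one action affects only a few blocks, so the score stays close to its expectation even on a single trace.

**Definition 8 (Test).** *For $0<\delta<1$, let $\Lambda=\ln(8\cdot5^m/\delta)$ and*
$$\theta=28h\big(\sqrt{\hat n\Lambda}+2\Lambda\big).$$
*A feature $f$ passes the test if $\Phi_f(\rho)\le\theta$.*

**Theorem 9.** *With probability at least $1-\delta$, every feature with $V_f(T)=0$ passes, and every feature that passes satisfies*
$$V_f(T)\le280\,h\,\rho^{-7/2}\sqrt{n\Lambda}.$$

## From Features to Domains

Exponentially many features may pass, and each may have violations at different steps. To control the total number of errors, we show that polynomially many of them imply all the others.

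**Definition 10 (Windows).** *A window is a pair of positions $i<j$ in a projection. Its type is the pair $(\sigma,\pi)$ of patterns at these positions, and its length is $j-i-1$. Its vector $z\in\mathbb Z^{m+1}$ consists of a $1$, followed by the number of occurrences of each pattern strictly between $i$ and $j$. The window is tight if neither $\sigma$ nor $\pi$ occurs there.*

For $\sigma,\pi\in B_f$, let $w_f^{\sigma\pi}\in\{-1,0,1\}^{m+1}$ consist of $c(\sigma,\pi)$ followed by the values of $\Delta$. By (1), the inner product $w_f^{\sigma\pi}\cdot z$ is the defect of $f$ between the ends of the window.

To *prune* a set of features, choose for each type $(\sigma,\pi)$ a subset whose vectors $w_f^{\sigma\pi}$ form a basis for the span of all the vectors of that type. Keep the features chosen for at least one type.

**Theorem 11.** *Pruning leaves at most $m^2(m+1)$ features and does not change the traces of the domain that they define.*

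The *learned domain* is obtained by testing all features and pruning those that pass. This takes time $5^m\,\mathrm{poly}(m,\hat n)$. Our main result is:

**Theorem 12 (Soundness and completeness).** *Let $T$ be any collection of traces of a well-formed domain $D$. With probability at least $1-\delta$, the STRIPS domain learned from $\hat T$ is sound for $D$, and its number of errors on $T$ is at most*
$$280\,m^2(m+1)\,h\,\rho^{-7/2}\sqrt{n\Lambda}.$$

Soundness holds however little data there is. More data reduces the fraction of legal steps that are rejected.

### Optimality

A violation adds at least $\rho^4$ to the expected score, while the score fluctuates by about $\sqrt{\rho n}$. The ratio of these quantities is a limit for every method.

**Theorem 13 (Lower bound).** *There are constants $c_1,n_0>0$ such that the following holds for all $\rho\le1/2$ and $n\ge n_0$. Suppose that a learner returns a sound model with probability at least $3/4$, for every well-formed domain with two nullary actions and every collection of its traces with at most $n$ actions. Then on some such input, with probability at least $1/2$, it makes at least*
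$$c_1\min\{n,\ \rho^{-7/2}\sqrt n\}$$
*errors. This holds even if the learner knows $\rho$ and has unlimited time.*

The proof uses the pairs $\{abab,baba\}$ and $\{abba,baab\}$. They have the same subsequences of length at most three, with the same multiplicities, but only the first pair alternates.

### Unknown Loss Rates

Suppose that the learner knows only a lower bound $0<\rho_0\le\rho$. Evaluating the score of a hidden feature at a rate $r<\rho$ corrects for too many losses and makes its expectation negative. This lets the data reveal the rate.

Call $r\in[\rho_0,1]$ *plausible* if $\Phi_f(r)\ge-\theta$ for all features $f$. In the *adaptive test*, $f$ passes if $\Phi_f(r)\le\theta$ for some plausible $r$. These are quadratic inequalities in one variable, so the running time is $2^{O(m)}\mathrm{poly}(\hat n)$.

Call $T$ *$\gamma$-active* if, for some hidden feature $p$, the $p$-sequences contain at least $\gamma n$ entries that have $\Delta\ne0$ and are neither first nor last in their sequence.

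**Theorem 14.** *With probability at least $1-\delta$, the domain learned with the adaptive test is sound. If $T$ is $\gamma$-active, it also satisfies the error bound of Theorem 12 multiplied by $1+9h/(\gamma\rho\rho_0)$.*

The learner does not need to know $\gamma$. Some condition of this kind is necessary, since in a domain without predicates the policy could imitate the lossy traces of any other domain.

## Learning in Polynomial Time

The enumeration of features can be avoided, because squared defects are quadratic forms in the vectors $w_f^{\sigma\pi}$. Give the windows non-negative weights, and let $M^{\sigma\pi}$ be the weighted sum of $zz^\top$ over the windows of type $(\sigma,\pi)$. The vector $w_f^{\sigma\pi}$ of each hidden feature lies in the kernel of this matrix.

Suppose that we have symmetric estimates $\hat M^{\sigma\pi}$ with spectral-norm error at most $\lambda>0$. Say that a window of type $(\sigma,\pi)$ *fails* if
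$$z^\top\big(\hat M^{\sigma\pi}+2\lambda I\big)^{-1}z\ \ge\ \frac1{3\lambda(m+1)}.\tag{2}$$
The *numeric model* rejects a step if a tight window that ends at that step fails. This model is lifted. Its state records, for each object tuple and pattern, the pattern counts since the last match. An action reads and updates only counters over its own arguments.

The estimates are approximate, but soundness is exact. A window that does not fail has hidden defects of absolute value below one, and defects are integers.

**Theorem 15 (Polynomial time).** *Given $\hat T$, $\rho$, $\varepsilon$, and $\delta$, a numeric model can be computed in time polynomial in $m$ and the size of the input. With probability at least $1-\delta$, it is sound for $D$, and it makes at most $\varepsilon n$ errors on $T$ provided that*
$$n\ge\mathrm{poly}(m,1/\rho,1/\varepsilon)\log(2/\delta).$$

The polynomial does not depend on the number of objects, the number of hidden predicates, or the lengths of the individual traces.

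## Generalization

The error bounds so far concern the complete traces behind the observation. We now consider new traces, beginning with exact recovery.

**Theorem 16 (One random walk).** *Let $P$ be a finite instance of $D$ whose state graph is strongly connected and has at least one edge. Let $T$ be a single uniform random walk of length $n$ in $P$. For every $\rho,\delta>0$ and all sufficiently large $n$, with probability at least $1-2\delta$, the features that pass the test are exactly those that no trace of $P$ violates.*

One long lossy walk thus gives the same features as all the perfect traces of the instance.

### General Noise

A *channel* on a finite set $G$ of ground actions replaces each action $g$, independently, by a random sequence $Y_g$ of at most $b$ actions from $G$. Its *mean matrix* $K$ has as entry $(g',g)$ the expected number of occurrences of $g'$ in $Y_g$. For $\kappa\ge1$, the channel is *$\kappa$-invertible* if $K^{-1}$ exists and its columns have $\ell_1$ norm at most $\kappa$. It is *known* if the learner is given the expected counts of the subsequences of length at most four in each $Y_g$.

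For example, let each action be reported correctly with probability $\rho$, and otherwise be dropped or replaced by a uniformly random action. Allow uniformly random actions to be inserted as well. Then $K=\rho I+\eta U$ for some $\eta\ge0$, where every entry of $U$ is $1/|G|$. Its inverse is $\rho^{-1}\big(I-\frac{\eta}{\rho+\eta}U\big)$, so we can take $\kappa=2/\rho$.

**Theorem 17.** *Let traces be drawn independently from any distribution over traces of $D$ with at most $L$ actions from $G$, and be observed through a known $\kappa$-invertible channel. From*
$$\mathrm{poly}(m,L,b,\kappa,1/\varepsilon)\log(2/\delta)$$
*observations one can compute a model that, with probability at least $1-\delta$, is sound for $D$ and accepts a new complete trace with probability at least $1-\varepsilon$. A numeric model takes time polynomial in these parameters and $|G|$. A STRIPS domain takes an additional factor of $5^m$.*

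### What Is Needed

**Theorem 18 (Four actions).** *Suppose that all traces have a known length $L\ge4$, and that each is observed only through the subsequence at $j$ uniformly chosen, undisclosed positions. For $j=4$, the conclusion of Theorem 17 holds with $\mathrm{poly}(m,L,1/\varepsilon)\log(2/\delta)$ observations. For $j\le3$, $\varepsilon<1$, and $\delta<1/2$, no number of observations suffices in general.*

Well-formedness is needed too. Let $D'$ have one atom $p$, an action $a$ that adds $p$ without a precondition, and an action $b$ that requires and deletes $p$. Let $D_0$ have the same two actions and no predicates.

**Theorem 19.** *Let $\varepsilon=2^{-k}$ with $k\ge1$. Suppose that a learner receives lossy copies of independent traces of length at most $k+2$, drawn from any distribution over traces of $D'$ or of $D_0$. If with probability at least $3/4$ it returns a sound model that accepts a new trace with probability at least $1-\varepsilon$, then it needs at least $\frac12(1/\rho)^{\log_2(1/\varepsilon)}$ traces.*

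A single effect that may leave its atom unchanged therefore rules out any bound polynomial in $L$, $1/\rho$, and $1/\varepsilon$.

## Discussion

The predicates and schemas of a well-formed STRIPS domain can be learned with no states and with almost all actions missing. The change to SIFT is small: its comparison of two consecutive actions becomes a score over at most four. The resulting rate is optimal in the amount of data and in the fraction observed. The same sum of squares gives a polynomial-time learner and handles general noise.

The results are theoretical, and we have not run experiments. The dependence on $m$ has not been optimized, and the polynomials in Theorems 15 and 17 have high degree. The polynomial-time learner returns a numeric model, while STRIPS output still requires enumeration. Losses that come in bursts, or that depend on the hidden state, remain open.

## References

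Badouel, E.; Bernardinello, L.; and Darondeau, P. 2015. *Petri Net Synthesis*. Springer.

Ban, F.; Chen, X.; Freilich, A.; Servedio, R.; and Sinha, S. 2019. Beyond trace reconstruction: Population recovery from the deletion channel. In *FOCS*.

Bonet, B.; and Geffner, H. 2020. Learning first-order symbolic representations for planning from the structure of the state space. In *ECAI*.

Burudgunte, A.; Valiant, P.; and Wang, H. 2026. Quasipolynomial trace reconstruction. arXiv:2607.04073.

Cresswell, S.; McCluskey, T. L.; and West, M. 2013. Acquiring planning domain models using LOCM. *Knowledge Engineering Review* 28(2).

Freedman, D. 1975. On tail probabilities for martingales. *Annals of Probability* 3(1).

Gösgens, J.; Jansen, N.; and Geffner, H. 2025. Learning lifted STRIPS models from action traces alone: A simple, general, and scalable solution. In *ICAPS*.

Gösgens, J.; Jansen, N.; and Geffner, H. 2026. Learning lifted action models from traces with minimal information about actions and states. arXiv:2605.18627.

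Gregory, P.; Lindsay, A.; and Porteous, J. 2017. Domain model acquisition with missing information and noisy data. In *ICAPS Workshop on Knowledge Engineering for Planning and Scheduling*.

Jansen, N.; Gösgens, J.; and Geffner, H. 2025. Learning lifted action models from traces of incomplete actions and states. arXiv:2508.21449.

Krishnamurthy, A.; Mazumdar, A.; McGregor, A.; and Pal, S. 2019. Trace reconstruction: Generalized and parameterized. In *ESA*.

Lothaire, M. 1983. *Combinatorics on Words*, Chapter 6. Addison-Wesley.

Mourão, K.; Zettlemoyer, L.; Petrick, R.; and Steedman, M. 2012. Learning STRIPS operators from noisy and incomplete observations. In *UAI*.

OpenAI. 2026. Quantitative lower bounds for trace reconstruction. Preprint, github.com/openai/math.

Polyanskiy, Y.; Suresh, A. T.; and Wu, Y. 2017. Sample complexity of population recovery. In *COLT*.

Strehl, A.; and Littman, M. 2007. Online linear regression and its application to model-based reinforcement learning. In *NIPS*.

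Zhuo, H. H.; and Kambhampati, S. 2013. Action-model acquisition from noisy plan traces. In *IJCAI*.

## Appendix

### Three Lemmas

**Lemma A.** *Let $F$ be a function of $\hat T$ that changes by at most $s$ when one action switches between kept and lost. For $\Lambda>0$, with probability at least $1-2e^{-\Lambda}$,*
$$|F-\mathbb EF|\le s\big(\sqrt{2\rho n\Lambda}+\Lambda\big).$$
*When this inequality holds for $F=\hat n$ and $s=1$, the quantity $W=2\sqrt{\hat n\Lambda}+4\Lambda$ satisfies*
$$\sqrt{2\rho n\Lambda}+\Lambda\ \le\ W\ \le\ 3\sqrt{\rho n\Lambda}+7\Lambda .$$

*Proof.* Reveal the fates of the actions one at a time. By independence, the two possible conditional expectations of $F$ at each step differ by at most $s$. The resulting martingale has increments bounded by $s$ and total conditional variance at most $v=\rho ns^2$. Freedman's (1975) inequality states that such a martingale deviates by $t$ or more with probability at most $2\exp(-t^2/(2v+2st/3))$. For $t=\sqrt{2v\Lambda}+s\Lambda$ we have $t^2\ge\Lambda(2v+st)$, which gives the first claim.

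Since $\sqrt{2\rho n\Lambda}\le\rho n/2+\Lambda$, the inequality for $\hat n$ gives $\rho n\le2\hat n+4\Lambda$ and $\hat n\le3\rho n/2+2\Lambda$. Substituting these bounds and using $\sqrt{x+y}\le\sqrt x+\sqrt y$ gives the second claim. ∎

**Lemma B.** *If a window of type $(\sigma,\pi)$ with $\sigma,\pi\in B_f$ has $w_f^{\sigma\pi}\cdot z\ne0$, then its action sequence violates $f$. Conversely, each violation of $f$ is a tight window with $w_f^{\sigma\pi}\cdot z=\pm1$.*

*Proof.* By (1), the inner product is the sum of $c$ over the adjacent pairs of the $f$-sequence within the window. If it is non-zero, one of these pairs is a violation. For a violation, no pattern of $B_f$ lies between the two ends. The window is therefore tight, and the inner product is $c(\sigma,\pi)=\pm1$. ∎

**Lemma C.** *Let the matrices $M^{\sigma\pi}$ be built from weighted windows of traces of $D$, and let the symmetric estimates $\hat M^{\sigma\pi}$ have spectral-norm error at most $\lambda>0$. Then the numeric model is sound for $D$, and the windows that fail have total weight at most $3\lambda m^2(m+1)^2$.*

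*Proof.* Fix a type and put $A=\hat M+2\lambda I$, so that $M+\lambda I\preceq A\preceq M+3\lambda I$. Let $w$ be the vector of a hidden feature for this type. By Theorem 5 and Lemma B, $w^\top Mw=0$. Hence $w^\top Aw\le3\lambda(m+1)$.

If a window of this type, in any action sequence, does not fail, Cauchy–Schwarz gives
$$(w\cdot z)^2\le(w^\top Aw)(z^\top A^{-1}z)<1 .$$
As $w\cdot z$ is an integer, it is zero. By Lemma B, an accepted sequence violates no hidden feature, so it is a trace of $D$.

The weighted sum of $z^\top A^{-1}z$ over the windows defining $M$ is $\operatorname{tr}(A^{-1}M)\le m+1$. By (2), those that fail have weight at most $3\lambda(m+1)^2$. There are at most $m^2$ types. ∎

### Proofs of the Theorems

*Proof of Theorem 5.* In an execution, the atom $f(u)$ changes only at entries of its $f$-sequence. Its value after one entry is thus its value before the next, and there is no violation.

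Conversely, suppose that there is no violation. Initialize each atom to the $pre$ value of the first entry of its sequence, and arbitrarily if the sequence is empty. By induction along the actions, each entry finds the value that it requires and leaves its $post$ value. ∎

*Proof of Theorem 7.* Fix an $f$-sequence of $T$. Its entries come from distinct steps, so they are kept independently, and the kept entries form the corresponding $f$-sequence of $\hat T$.

Fix $i<j$ and let $g=j-i-1$. The positions $i$ and $j$, together with $t$ specified positions between them, form a block with probability $\rho^{t+2}q^{g-t}$. For $t=0,1,2$, the score gives this block the coefficient $\rho^{2-t}q^t$. The product is $\rho^4q^g$ in all three cases.

Write $c=c(\pi_i,\pi_j)$ and $\Delta_l=\Delta(\pi_l)$. The expected contribution of the blocks with ends $i$ and $j$ is
$$\rho^4q^g\Big(c^2+\sum_{i<l<j}(2c\Delta_l+\Delta_l^2)+\sum_{i<l<l'<j}2\Delta_l\Delta_{l'}\Big)=\rho^4q^gd_{ij}^2 .$$
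Summing gives the identity. The terms with $j=i+1$ add up to $\rho^4V_f(T)$. If there are no violations, all defects vanish by (1). ∎

*Proof of Theorem 9.* Inserting one entry into a sequence creates at most $j$ blocks of length $j$ and destroys at most $j-1$. The terms of $S_2,S_3,S_4$ have absolute value at most $1,3,2$ respectively. One action therefore changes these sums by at most $3h$, $15h$, and $14h$.

Apply Lemma A to the three sums of every feature and to $\hat n$. The total failure probability is at most $2(3\cdot5^m+1)e^{-\Lambda}\le\delta$. Since $3r^2+15r(1-r)+14(1-r)^2\le14$ on $[0,1]$, and $\theta=14hW$, we obtain
$$|\Phi_f(r)-\mathbb E\,\Phi_f(r)|\le\theta\quad\text{for all }f\text{ and all }r\in[0,1].\tag{3}$$

By Theorem 7, features without violations pass, and features that pass have $\rho^4V_f(T)\le2\theta$. If $\rho n\ge\Lambda$, then $W\le10\sqrt{\rho n\Lambda}$ and the stated bound follows. Otherwise it follows from $V_f(T)\le hn\le h\sqrt{n\Lambda/\rho}$. ∎

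*Proof of Theorem 11.* There are at most $m^2$ types, and each basis has at most $m+1$ elements. Suppose that a sequence violates a discarded feature $f$. By Lemma B, it has a window with $w_f^{\sigma\pi}\cdot z\ne0$. The vector $w_f^{\sigma\pi}$ is a linear combination of vectors of the same type from kept features, so one of these also has a non-zero inner product with $z$. By Lemma B, the sequence violates a kept feature. Theorem 5 completes the proof. ∎

*Proof of Theorem 12.* Hidden features have no violations in $T$, so they all pass in the event of Theorem 9. The domain defined by the passing features is then sound by Theorem 5, and it remains sound after pruning by Theorem 11. Each error is due to a violation of one of the at most $m^2(m+1)$ kept features, and Theorem 9 bounds the violations of each. ∎

*Proof of Theorem 13.* Let $D_1$ be the well-formed domain with one atom, added by $a$ and deleted by $b$. Its traces are the alternating words. Every word over $a,b$ is a trace of the domain $D_0$ without predicates. Put
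$$t=\lceil1/\rho\rceil\le\frac3{2\rho},\qquad N=\lfloor n/600\rfloor,\qquad c_0=4^{-12},\qquad \eta=\min\Big\{\frac12,\sqrt{\frac{c_0}{100N\rho^7}}\Big\}.$$

In case $i\in\{0,1\}$, draw $N$ independent traces of $D_i$ as follows. Each is $(ab)^{4t}$ with probability $\rho$, a *special* word with probability $\eta$, and $ab$ otherwise. The special word is uniform on $\{abab,baba\}$ in case 1, and on $\{abba,baab\}$ in case 0. Let $Q_i$ be the law of one observed trace.

For both pairs, the multiset of subsequences of length three is
$$\{aba,\ aba,\ bab,\ bab,\ aab,\ abb,\ baa,\ bba\}.$$
The multisets of shorter subsequences then agree too. Thus $Q_0$ and $Q_1$ differ only at the four special words, by $\eta\rho^4/2$ at each.

Any word of length four occurs in $(ab)^{4t}$ as a subsequence in at least $t^4$ ways, by taking one letter from each quarter. It is therefore the observation of that trace with probability at least
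$$t^4\rho^4q^{8t}\ge q^{12/\rho}\ge c_0,$$
using $q^{1/\rho}\ge1/4$ for $\rho\le1/2$. Hence $Q_1$ gives each special word probability at least $c_0\rho$, and
$$\chi^2(Q_0\Vert Q_1)\le\frac{4(\eta\rho^4/2)^2}{c_0\rho}=\frac{\eta^2\rho^7}{c_0}\le\frac1{100N}.$$
The quantity $1+\chi^2$ is multiplicative over independent samples, and total variation distance is at most $\frac12\sqrt{\chi^2}$. The two full observations are thus at distance at most $\frac12\sqrt{e^{0.01}-1}<0.06$.

A trace has expected length at most $8t\rho+4\le16$. By Markov's inequality, the total length exceeds $n$ with probability below $0.03$ in either case. In case 1, soundness forces the output to reject both $abba$ and $baab$ with probability at least $0.72$. It therefore rejects both with probability at least $0.66$ in case 0.

For a large enough constant $n_0$ we have $\eta N\ge80$. By Chebyshev's inequality, there are then at least $\eta N/2$ special words with probability at least $0.95$. So in case 0, with probability at least $0.58$, the collection has at most $n$ actions, has at least $\eta N/2$ special words, and each special word causes an error. By averaging, some fixed collection has these properties with probability at least $0.58$. Finally, $\eta N/2\ge c_1\min\{n,\rho^{-7/2}\sqrt n\}$ for an absolute constant $c_1>0$. ∎

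*Proof of Theorem 14.* Assume the event from the proof of Theorem 9, so that (3) holds. By Theorem 7, $\rho$ is plausible and all hidden features pass. This gives soundness. Now let $f$ pass at a plausible rate $r$, so that $\mathbb E\,\Phi_f(r)\le2\theta$, where expectations are taken with $r$ fixed.

*Case $r\ge\rho$.* Generate $\hat T$ in two stages. First keep each action with probability $\rho/r$, giving $T'$, and then keep each remaining action with probability $r$. A violation in $T$ remains one in $T'$ if both of its actions are kept. Theorem 7 applied to $T'$ gives
$$2\theta\ge r^4\,\mathbb E\,V_f(T')\ge r^2\rho^2V_f(T)\ge\rho^4V_f(T).$$

*Case $r<\rho$.* Let $p$ be the hidden feature that makes $T$ $\gamma$-active, and put $\bar r=1-r$. Take positions $i<j$ in a $p$-sequence, with $g=j-i-1$, $c=c(\pi_i,\pi_j)$, and $N=\sum_{i<l<j}\Delta_l^2$. As the defect is zero, $\sum\Delta_l=-c$. It follows that $2\sum_{l<l'}\Delta_l\Delta_{l'}=c^2-N$ and that $c^2\le N$.

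We compute the contribution of this pair to $\mathbb E\,\Phi_p(r)$ as in Theorem 7, using $rq-\bar r\rho=r-\rho$. It is zero for $g=0$, and it is $\rho^2r(r-\rho)\Delta_{i+1}^2$ for $g=1$. For $g\ge2$, it is
$$\rho^2q^{g-2}\big(r^2q^2c^2+r\bar r\rho q(N-2c^2)+\bar r^2\rho^2(c^2-N)\big)=\rho^2q^{g-2}(r-\rho)\big(c^2(r-\rho)+N\bar r\rho\big).$$
The last factor is at least $N(r-\rho+\bar r\rho)=Nrq\ge0$, so this contribution is not positive. Hence
$$\mathbb E\,\Phi_p(r)\le-\rho^2r(\rho-r)\gamma n .$$
Plausibility and (3) give $\mathbb E\,\Phi_p(r)\ge-2\theta$. Therefore $\rho-r\le2\theta/(\rho^2\rho_0\gamma n)$.

There are at most $h\hat n$ blocks of each length, so the derivative of $\Phi_f$ on $[0,1]$ has absolute value at most $2|S_2|+|S_3|+2|S_4|\le9h\hat n$. Consequently,
$$\rho^4V_f(T)\le\mathbb E\,\Phi_f(\rho)\le2\theta+9h\rho n(\rho-r)\le2\theta\Big(1+\frac{9h}{\gamma\rho\rho_0}\Big).$$
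In both cases, conclude as in Theorems 9 and 12. ∎

*Proof of Theorem 15.* Put
$$\ell=\lceil\max\{1/\rho,\ 2m^2h/\varepsilon\}\rceil,\qquad\omega=1-\frac1{2\ell},\qquad\nu=1-\frac1{2\rho\ell},\qquad\alpha=\frac{\omega}{\rho\nu}.$$
Then $q+\rho\nu=\omega$, $\ 1/2\le\nu<1$, and $1\le\alpha\le2/\rho$. Define $M^{\sigma\pi}$ by giving each window of $T$ of length $g$ the weight $\omega^g$.

*The estimator.* Write the vector of a window as $z=e_0+\sum_le_l$, where $e_0$ is the unit vector of the constant coordinate and $e_l$ is the unit vector of the pattern at the interior position $l$. Then $zz^\top=Z_0+Z_1+Z_2$, where
$$Z_0=e_0e_0^\top,\qquad Z_1=\sum_l\big(e_0e_l^\top+e_le_0^\top+e_le_l^\top\big),\qquad Z_2=\sum_{l\ne l'}e_le_{l'}^\top .$$
Let $\hat M^{\sigma\pi}$ be the sum, over the windows of $\hat T$ of that type, of
$$\rho^{-2}\nu^{\hat g}\big(Z_0+\alpha Z_1+\alpha^2Z_2\big),$$
where $\hat g$ is the observed length. There are at most $h\hat n^2$ observed windows, so the computation takes polynomial time.

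Consider a window of $T$ of length $g$, and a term that involves $t\in\{0,1,2\}$ specified interior positions. Its expected coefficient in the estimate is
$$\rho^{-2}\cdot\rho^2\cdot\alpha^t(\rho\nu)^t(q+\rho\nu)^{g-t}=\omega^g .$$
Thus $\mathbb E\,\hat M^{\sigma\pi}=M^{\sigma\pi}$.

*Concentration.* An observed window of length $g$ contributes at most $4\rho^{-4}\nu^g(g+1)^2$ to any matrix entry. Inserting one entry into a projection removes the contributions of at most $g+1$ windows of length $g$ and adds those of at most $g+2$. So one action changes a matrix entry by at most
$$4h\rho^{-4}\sum_{g\ge0}(2g+3)(g+1)^2\nu^g\le\frac{48h}{\rho^4(1-\nu)^4}=768\,h\ell^4,$$
where we used $\sum_g(g+1)(g+2)(g+3)\nu^g=6/(1-\nu)^4$.

Apply Lemma A to all matrix entries and to $\hat n$, with $\Lambda'=\ln(2(m+1)^4/\delta)$ and the corresponding $W'$. With probability at least $1-\delta$, all spectral-norm errors are at most
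$$\lambda=768(m+1)h\ell^4W'.$$
The learner can compute this value. By Lemma C, the numeric model is sound.

*Errors.* A window of length at most $\ell$ has weight at least $1/2$. By Lemma C, at most $6\lambda m^2(m+1)^2$ such windows fail.

Tight windows of one type have disjoint interiors, and the projections of $T$ have total length at most $hn$. So at most $m^2hn/\ell\le\varepsilon n/2$ tight windows are longer than $\ell$.

The number of errors is thus at most
$$\varepsilon n/2+O\big(m^5h\ell^4(\sqrt{n\Lambda'}+\Lambda')\big).$$
This is at most $\varepsilon n$ once $n\ge Cm^{10}h^2\ell^8\Lambda'/\varepsilon^2$, for an absolute constant $C$. ∎

*Proof of Theorem 16.* If some trace of $P$ violates $f$, fix a finite path in the state graph that carries this trace. The walk is a finite irreducible Markov chain, so almost surely it makes disjoint traversals of this path with positive frequency. Each traversal contains a violation of $f$.

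There are finitely many features. Hence there is $\beta>0$ such that, for all large $n$ and with probability at least $1-\delta$, every such feature has $V_f(T)\ge\beta n$. For large $n$, this exceeds the bound of Theorem 9. All other features have $V_f(T)=0$. Apply Theorem 9 conditionally on $T$. ∎

*Proof of Theorem 17.* Work with polynomials in non-commuting variables $X_g$, $g\in G$, dropping all terms of degree above four, and use the $\ell_1$ norm on coefficients. For $\tau=g_1\ldots g_s$, let
$$\mathrm{Sub}(\tau)=(1+X_{g_1})\cdots(1+X_{g_s}).$$
Its coefficients count the subsequences of $\tau$ of length at most four, and its norm is at most $(s+1)^4$.

*Inverting the channel.* Let $H$ be the algebra homomorphism with $H(X_g)=\mathbb E\,\mathrm{Sub}(Y_g)-1$. It is well defined because these images have no constant term. By independence, the observation $\hat\tau$ of $\tau$ satisfies
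$$\mathbb E[\mathrm{Sub}(\hat\tau)\mid\tau]=H(\mathrm{Sub}(\tau)).$$
Write $H=H_0+H_1$, where $H_0$ preserves the degree and $H_1$ raises it. The map $H_0$ applies $K$ to each variable of a monomial, so $\|H_0^{-1}\|\le\kappa^4$. All coefficients of $H$ are non-negative, so $\|H_1\|\le\|H\|\le(b+1)^{16}$. Also, $H_1$ sends constants to zero, so $(H_0^{-1}H_1)^4=0$. Therefore
$$H^{-1}=\sum_{j=0}^3(-H_0^{-1}H_1)^jH_0^{-1}$$
has norm $\mathrm{poly}(b,\kappa)$. Thus $H^{-1}(\mathrm{Sub}(\hat\tau))$ is an unbiased estimate of $\mathrm{Sub}(\tau)$ with norm $\mathrm{poly}(L,b,\kappa)$. It is computed by linear algebra in dimension $O(|G|^4)$.

*Estimating the matrices.* Give each window the probability of its trace as its weight. Then $M^{\sigma\pi}$ is the expected sum of $zz^\top$ over the windows of that type in a random trace.

In the expansion $Z_0+Z_1+Z_2$ above, each term involves at most four actions. The first of these and $\sigma$ determine the object tuple, and the patterns matched on that tuple depend only on the actions involved. Hence each entry of the sum of $zz^\top$ is a linear function of $\mathrm{Sub}(\tau)$ with coefficients in $\{0,1,2\}$.

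Each observation therefore gives an unbiased, polynomially bounded estimate of each entry. By Hoeffding's inequality and a union bound, the stated number of observations gives, with probability at least $1-\delta$, spectral-norm errors at most
$$\lambda=\frac{\varepsilon}{3m^4(m+1)^2}.$$

*The models.* By Lemma C, the numeric model is sound, and the expected number of failing windows in a new trace is at most $\varepsilon$. This also bounds the probability that the trace is rejected.

For STRIPS output, keep a feature $f$ if $w^\top\hat M^{\sigma\pi}w\le\lambda(m+1)$ for all $\sigma,\pi\in B_f$, where $w=w_f^{\sigma\pi}$. Hidden features are kept, since $w^\top M^{\sigma\pi}w=0$ and $\|w\|_2^2\le m+1$. By Lemma B, the expected number of violations of a kept feature in a new trace is at most
$$\sum_{\sigma,\pi\in B_f}(w_f^{\sigma\pi})^\top M^{\sigma\pi}w_f^{\sigma\pi}\le2\lambda m^2(m+1).$$
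After pruning, the domain is sound and its expected number of errors is at most $2\lambda m^4(m+1)^2\le\varepsilon$. ∎

*Proof of Theorem 18.* Let $j=4$. Any $i\le4$ specified positions are all observed with probability $\binom4i/\binom Li$. Rescaling the observed subsequence counts gives an unbiased estimate of $\mathrm{Sub}(\tau)$ with norm $O(L^4)$. The rest of the proof of Theorem 17 applies unchanged.

For $j\le3$, take $L=4$. Compare the uniform distribution on $\{abab,baba\}$ in $D_1$ with the uniform distribution on $\{abba,baab\}$ in $D_0$. As shown in the proof of Theorem 13, the observations have the same law. A successful model must reject both $abba$ and $baab$ in the first case, and accept at least one of them in the second. These events cannot both have probability above $1/2$. ∎

*Proof of Theorem 19.* Let $J$ be binomial with parameters $k$ and $1/2$, and consider the word $b\,a^Jb$. For $D'$, condition on $J$ being odd, so that $J\ge1$ and the word is a trace. For $D_0$, condition on $J$ being even, so that $bb$ has probability $2^{1-k}>\varepsilon$. A successful model must reject $bb$ in the first case and accept it in the second. The two samples must therefore be at total variation distance at least $1/2$.

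The probability generating functions of the two laws of $J$ differ by $2((1-y)/2)^k$. Losing actions substitutes $q+\rho y$ for $y$, which turns the difference into $2\rho^k((1-y)/2)^k$. The coefficients of this polynomial have absolute sum $2\rho^k$, so the numbers of observed $a$'s are at total variation distance $\rho^k$.

The two $b$'s are kept independently of this number, with the same law in both cases. Samples of $N$ traces are thus at distance at most $N\rho^k$, and so $N\ge\rho^{-k}/2$. ∎
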